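# Drawdown Control Without a Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether a bound on valuations can replace the finite horizon in Chassang (2018)'s prior-free asset allocation problem. Suppose that the relative log-prices of $n$ assets never exceed $h$, that nature can make arbitrarily small moves, and that trading is long-only and costless. Over an unlimited horizon, the smallest drawdown that can be guaranteed against every asset is the root $d$ of $d+\omega(e^d-1)=h$, where $\omega e^{\omega}=1/(e(n-1))$. An explicit rule combining value and momentum attains it. With two assets the whole drawdown frontier is obtained, and knowing $h$ turns out to be worthless: a single strategy is exactly minimax for every $h$. In the two-asset case, proportional trading costs $c$ add at most $-2\log(1-c)$ to these guarantees, however long the investor trades.

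KEYWORDS: prior-free asset allocation, drawdown control, valuation bands, adaptive regret, value and momentum.

## 1 Introduction

Chassang (2018) evaluates an allocation strategy by its worst-case drawdowns relative to a safe and a risky asset. The resulting frontier is computed by backward induction from a terminal date, and its guarantees deteriorate as that date recedes. An endowment has no terminal date. It may, however, believe that valuations cannot drift arbitrarily far. Chassang's Appendix A.3 suggests imposing such bounds on nature and leaves their analysis open. Can a valuation bound take the place of the horizon, and how much should an investor pay to learn one?

A bound on prices leaves nature a great deal of freedom. It limits neither volatility nor the number of reversals. Moreover, past gains offer no protection, because drawdowns are measured from every starting date. Holding all assets in equal initial amounts keeps drawdowns finite, but only of the order of the width of the band. The paper makes three points.

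The first is that the problem has an exact solution for any number of assets. When relative log-prices are bounded by $h$, nature has arbitrarily small moves and trading is costless, the minimax drawdown over an unlimited horizon is the root $d_n(h)$ of

$$d+\omega_n(e^d-1)=h,\qquad\text{where}\qquad \omega_ne^{\omega_n}=\frac1{e(n-1)}. \tag{1}$$

It grows like $\log h$. With two assets, the full trade-off between the two drawdowns is also explicit.

The second is that, with two assets, the investor does not need to know the bound. One parameter-free strategy keeps both drawdowns below $d_2(H_t)$ on every path and at every date $t$, where $H_t$ is the largest absolute excursion of the relative log-price so far. An investor who is told the bound in advance cannot guarantee less. With more assets and bounded moves, the cost of not knowing $h$ is asymptotically below $0.035$.

The third is that the two-asset strategy survives proportional trading costs. Costs of 20 basis points raise its guarantee by about 40 basis points in total, whatever the horizon.

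Relative drawdown is known in online learning as adaptive regret (Hazan and Seshadhri, 2009). Adamskiy et al. (2016) show that Fixed Share (Herbster and Warmuth, 1998) is worst-case optimal when returns are unrestricted, with regret logarithmic in time. Zhang et al. (2026) obtain logarithmic bounds against the larger class of constant rebalanced portfolios. These bounds diverge with the number of periods. The bounds below recover the logarithmic order when moves are bounded, and stay finite for as long as relative prices do.

The closest precedent for a guarantee stated in terms of prices rather than time is Koolen and de Rooij (2010), who track two-asset switching strategies from the initial date. Koolen and Vovk (2012) characterize attainable payoffs from a large upcrossing. Known price bounds are standard in competitive analysis, where El-Yaniv et al. (2001) solve one-way trading and Fung (2017) solves two-way trading with a limited number of all-in trades. These criteria let early gains pay for later losses, which drawdowns do not. To my knowledge, the minimax drawdown under price bounds has not been determined before, even for two assets.

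Drawdown control against a single numéraire goes back to Grossman and Zhou (1993); see Hsieh (2026) for a recent worst-case treatment. It is tied to the martingales of Azéma and Yor (1979), as explained by Carraro et al. (2012). The potential used below is a sum, over numéraires, of functions of the kind that appear in pathwise proofs of Doob's inequality (Acciaio et al., 2013). The treatment of costs borrows the idea of a shadow price (Jouini and Kallal, 1995).

Section 2 sets up the problem. Section 3 solves it for a known band. Section 4 removes knowledge of the band and adds trading costs. Section 5 concludes. Appendix A treats bands with a trend, and Appendix B collects the proofs.

## 2 Framework

### 2.1 Setup

**Prices.** There are $n\ge2$ assets, indexed by $i\in\{0,\dots,n-1\}$. At date $t\in\mathbb N$ their log-prices, dividends reinvested, form a vector $x_t\in\mathbb R^n$. Only relative prices matter, so vectors that differ by a constant are identified, and wealth is rescaled accordingly. Write $\mathrm{sp}(x)=\max_ix^i-\min_ix^i$. The initial vector $x_0$ is given. It need not be zero: the origin is the investor's reference valuation. Nature picks each move $x_{t+1}-x_t$ from a set $M$.

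**Allocations.** A strategy $\alpha$ maps each history $(x_0,\dots,x_t)$ to nonnegative weights $a_t$ that sum to one. Except in Proposition 4, trading is costless, and wealth evolves as

$$w_{t+1}=w_t\sum_ia_t^i\,e^{x^i_{t+1}-x^i_t}.$$

**Drawdowns.** Following Chassang (2018), the regret against asset $i$ is

$$\mathcal R^i_t=\max_{k\le t}\Big\{x^i_t-x^i_k-\log\frac{w_t}{w_k}\Big\}.$$

It starts at $0$ and satisfies

$$\mathcal R^i_{t+1}=\Big[\mathcal R^i_t+x^i_{t+1}-x^i_t-\log\frac{w_{t+1}}{w_t}\Big]^+. \tag{2}$$

The drawdown against asset $i$ is the running maximum of $\mathcal R^i$.

### 2.2 Valuation bands

For $h\in(0,\infty)^n$, define the band

$$B(h)=\{x:\ x^i-x^j\le h_i\ \text{ for all } i,j\}.$$

A history is *admissible* if its moves lie in $M$ and its prices lie in the band. Whenever a band is imposed, it contains $x_0$.

**Definition 1.** *The horizon-free drawdown $\overline{\mathcal D}^i(\alpha)$ is the supremum of $\mathcal R^i_t$ over admissible histories of all lengths.*

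With two assets I write $x$ for the scalar $x^1-x^0$, and the band is the interval $[-h_0,h_1]$. For a constant safe return, this is Chassang's restriction with both bounds growing at the safe rate.

Lower bounds use the following assumption. Guarantees do not.

**Assumption 1.** *For some $\epsilon>0$, the set $M$ contains every move $m$ with $\mathrm{sp}(m)\le\epsilon$.*

## 3 The Frontier in a Valuation Band

### 3.1 A value-momentum rule

Fix a probability vector $p$ with positive entries and a scale $s>0$. Let $\alpha_{p,s}$ be the strategy

$$a^i_t\ \propto\ p_i\exp\Big(\mathcal R^i_t+\frac{\mathcal R^i_t-x^i_t}{s}\Big). \tag{3}$$

It favors assets that have recently beaten the portfolio, and assets that are cheap. It has a simple description in quantities. Let $\max_{k\le t}w_ke^{-x^i_k}$ be the largest number of units of asset $i$ that the portfolio could ever have bought. The rule holds units of asset $i$ in proportion to $p_i$ times the power $1+1/s$ of this record. It trades only when a record is broken.

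Let $z_i>1$ be the solution of $(z-1)e^z=p_i/(1-p_i)$, and define

$$D_i(p,s)=\log\Big(1+\frac{s\,z_i}{z_i-1}\Big),\qquad h_i(p,s)=D_i(p,s)+s\,z_i. \tag{4}$$

Both increase continuously from $0$ to $\infty$ with $s$.

**Proposition 1** (guarantee). *Under $\alpha_{p,s}$, on every price path, $\mathcal R^i_t\le D_i(p,s)$ at every date $t$ at which $x^i_t-x^j_t\le h_i(p,s)$ for all $j$.*

The hypothesis concerns date $t$ alone. If prices leave the band and come back, the guarantee is restored, including for intervals that span the excursion.

### 3.2 Optimality

**Proposition 2** (optimality). *Suppose that Assumption 1 holds and that the band is $B(h(p,s))$. Let $\lambda_i=p_i(1-p_i)z_i$. Every strategy $\alpha$ satisfies*

$$\sum_i\lambda_i\overline{\mathcal D}^i(\alpha)\ \ge\ \sum_i\lambda_iD_i(p,s). \tag{5}$$

Together with Proposition 1, this shows that the horizon-free drawdowns of $\alpha_{p,s}$ are exactly $D_i(p,s)$, and that none can be lowered without raising another.

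The proof rests on a threat. Once the regret against asset $i$ is high, the investor would like to hold more of it. But nature can always redirect prices toward another asset, and this limits her position. The limit involves the worst regrets against the other assets at other prices, so the constraints form a closed system. Explicit multipliers aggregate that system into (5).

**Corollary 1** (minimax drawdown). *Under Assumption 1, in the band $\{\mathrm{sp}(x)\le h\}$,*

$$\min_\alpha\max_i\overline{\mathcal D}^i(\alpha)=d_n(h),$$

*where $d_n(h)$ solves (1). As $h\to\infty$, $d_n(h)=\log(h/\omega_n)+o(1)$.*

For two assets, $\omega_2\approx0.2785$. Table 1 compares the optimum with buying and holding a 50/50 portfolio from the center of the band, whose worst-case drawdown is exactly $h$.

| relative price stays within a factor | 2 | 10 | 100 |
|---|---|---|---|
| 50/50 buy-and-hold | 0.69 | 2.30 | 4.61 |
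| minimax, $d_2(h)$ | 0.51 | 1.42 | 2.25 |

Table 1: horizon-free drawdowns in log points, two assets.

With two assets, varying $p$ and the reference valuation traces out the entire frontier.

**Corollary 2** (two-asset frontier). *Let $n=2$, let Assumption 1 hold, and confine $x$ to a closed interval of length $\ell$. For $D_0,D_1>0$, some strategy satisfies $\overline{\mathcal D}^0\le D_0$ and $\overline{\mathcal D}^1\le D_1$ if and only if*

$$\ell\ \le\ D_0+D_1+\min_{\substack{\nu_0,\nu_1>0\\ \nu_0\nu_1e^{\nu_0+\nu_1+2}=1}}\big\{\nu_0(e^{D_0}-1)+\nu_1(e^{D_1}-1)\big\}. \tag{6}$$

Chassang's model has finitely many moves and periods. The guarantees apply to it directly. The lower bound applies in the following limiting sense.

**Corollary 3** (finite games). *In the setting of Proposition 2, for every $\eta>0$ there are a finite set $M_0\subset M$ and a horizon $N$ such that (5) holds up to $\eta$ when nature is limited to $N$ moves from $M_0$.*

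## 4 Doing Without the Band

Rule (3) needs a scale $s$, and hence a view on the width of the band. This section dispenses with that view.

### 4.1 Two assets

Let $n=2$, fix $p$, and set

$$P(\zeta)=\frac{p_0e^\zeta}{p_1+p_0e^\zeta}.$$

The strategy $\alpha_p$ is an automaton with state $(\zeta,\sigma)\in[-z_0,z_1]\times[0,\infty)$, initially $(0,0)$. Each state has a no-trade interval $[L,U]$, where

$$L=\sigma\zeta-\log\Big(1+\frac{\sigma}{P(\zeta)}\Big),\qquad U=\sigma\zeta+\log\Big(1+\frac{\sigma}{1-P(\zeta)}\Big).$$

On observing $x_t$, including at $t=0$, the state is updated as follows.

- If $x_t\in[L,U]$, it does not change.
- If $x_t>U$, raise $\zeta$ until $U=x_t$. If $\zeta$ reaches $z_1$ first, continue by raising $\sigma$.
- If $x_t<L$, lower $\zeta$ until $L=x_t$. If $\zeta$ reaches $-z_0$ first, continue by raising $\sigma$.

The weight $a$ on asset 1 is then given by

$$\frac a{1-a}=\frac{p_1}{p_0}\,e^{x_t-(1+\sigma)\zeta}. \tag{7}$$

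**Proposition 3** (the width need not be known). *Under $\alpha_p$, on every price path and for every $s>0$, if $x_0,\dots,x_t\in[-h_0(p,s),h_1(p,s)]$, then $\mathcal R^i_t\le D_i(p,s)$ for $i=0,1$.*

By Proposition 2, one strategy therefore lies on the frontier of every band in a nested family. In particular, take $p=(\tfrac12,\tfrac12)$ and $x_0=0$. Then, with no restriction on nature,

$$\max_{k\le t}\max_i\mathcal R^i_k\ \le\ d_2\Big(\max_{k\le t}|x_k|\Big)\qquad\text{for all }t. \tag{8}$$

Under Assumption 1, no strategy can lower this function at even one point, whatever it gives up at the others.

Adapting to an unknown parameter usually has a price. Here it has none, because the scale that is optimal for a band is exactly the one at which, on the edge of that band, the scale can be raised with no first-order effect on the guarantee.

Since $d_2(h)\le\log(1+h/\omega_2)$, bound (8) is at most $\log t+O(1)$ when moves are bounded. It is at most $\frac12\log t+O(1)$ on paths whose excursions are of order $\sqrt t$.

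**Trading costs.** Suppose, as in Chassang's numerical work, that changing the weight from $a$ to $a'$ costs a fraction $c|a-a'|$ of wealth, with $c<1$. The initial allocation is free. Let $\kappa=-\log(1-c)$.

**Proposition 4** (trading costs). *Let $n=2$. For each $p$ there is a strategy that satisfies Proposition 3, net of costs, with $D_i(p,s)+2\kappa$ in place of $D_i(p,s)$.*

Costs can only increase regrets, so (5) remains valid and this strategy is within $2\kappa$ of the frontier. Its costs are paid for by selling only after rises and buying only after falls.

### 4.2 Many assets

Let $H_t=\max_{k\le t}\mathrm{sp}(x_k)$.

**Proposition 5** (many assets). *Suppose that every move has spread at most $\bar\epsilon$, where $\bar\epsilon>0$. Apply rule (3) with uniform $p$ and with $s=H_t+\bar\epsilon$ at date $t$. Then for all $i$ and $t$,*

$$\mathcal R^i_t\le\log\Big(1+(H_t+\bar\epsilon)\big(1+e(n-1)\big)\Big).$$

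*As $H_t\to\infty$, this bound exceeds $d_n(H_t)$ by $\log(\omega_n+e^{-\omega_n})+o(1)$, and $\log(\omega_n+e^{-\omega_n})<0.035$.*

## 5 Conclusion

A valuation band can replace the horizon in prior-free asset allocation. It yields finite drawdowns forever, an exact minimax value, and a closed-form rule. With two assets, the investor gains nothing in the worst case from learning its width. She can run a single strategy and receive, on each path, the guarantee she would have obtained by knowing the smallest centered band that contains it.

Two questions remain open for three or more assets. The first is whether exact adaptation to the width is possible. The second is the shape of the frontier away from the points identified in Proposition 2.

# Appendix

## A Extensions

Chassang's restriction allows the bounds to trend. Let $n=2$, $M=[-\epsilon,\epsilon]$ and $x_0=0$. Call a history admissible if

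$$\underline g\,t+\underline b\le x_t\le\overline g\,t+\overline b\quad\text{at all its dates},$$

where $\underline b<0<\overline b$ and $-\epsilon<\underline g\le\overline g<\epsilon$. Corollary 2 covers $\underline g=\overline g=0$. In all other cases the horizon-free frontier degenerates.

**Proposition A.1** (trends).

*(i) If $\underline g=\overline g>0$, every strategy with $\overline{\mathcal D}^1<\infty$ has $\overline{\mathcal D}^0$ at least as large as that of holding asset 1 alone. The case of a negative trend is symmetric.*

*(ii) If $\underline g<\overline g$, every strategy has $\max_i\overline{\mathcal D}^i=\infty$.*

As a positive trend vanishes, the worst drawdown of asset 1 against asset 0 tends to the full width $\overline b-\underline b$. A bound on deviations from a trend is thus no substitute for a bound on relative prices. Guarantee (8) continues to hold in all these cases.

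## B Proofs

### B.1 Proofs for Section 3

Define

$$F(R)=e^{R/s}(e^R-1-s),\qquad \Psi_s(x,R)=\sum_ip_ie^{-x^i/s}F(R^i).$$

Since $F'(R)=(1+1/s)e^{R/s}(e^R-1)$, the function $F$ has its global minimum $-s$ at $0$ and is strictly increasing on $[0,\infty)$.

**Lemma B.1.** *If $a_t$ is given by (3) and $\Psi_s(x_t,\mathcal R_t)\le0$, then $\Psi_s(x_{t+1},\mathcal R_{t+1})\le0$.*

**Proof of Lemma B.1:** Let $g^i=e^{x^i_{t+1}-x^i_t}$, $G=\sum_ia^i_tg^i$ and $\widetilde R^i=\mathcal R^i_t+\log(g^i/G)$. Then

$$\Psi_s(x_{t+1},\widetilde R)=G^{-1/s}\sum_ip_ie^{(\mathcal R^i_t-x^i_t)/s}\Big(e^{\mathcal R^i_t}\frac{g^i}G-1-s\Big)=G^{-1/s}\,\Psi_s(x_t,\mathcal R_t).$$

The second equality holds because, by (3), the coefficients of $g^i/G$ are proportional to $a^i_t$. By (2), $\mathcal R^i_{t+1}=[\widetilde R^i]^+$, and taking positive parts does not increase $F$. $\square$

**Proof of Proposition 1:** The potential is negative at date 0, hence nonpositive at all dates. Using $F\ge-s$ and the hypothesis on $x_t$,

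$$p_iF(\mathcal R^i_t)\le s\sum_{j\ne i}p_je^{(x^i_t-x^j_t)/s}\le s(1-p_i)e^{h_i/s}.$$

By (4) and the definition of $z_i$,

$$F(D_i)=\frac{s\,e^{D_i/s}}{z_i-1}=s\,\frac{1-p_i}{p_i}\,e^{h_i/s}.$$

Hence $F(\mathcal R^i_t)\le F(D_i)$, and so $\mathcal R^i_t\le D_i$. $\square$

**Proof of Proposition 2:** Write $B$ for the band. We may assume that every $\overline{\mathcal D}^i(\alpha)$ is finite. The set $\mathcal C=\{e^x:x\in B\}$ is a convex cone. By Assumption 1, nature can travel along any segment of $\mathcal C$ in finitely many moves. For $y\in B$, let $b_i(y)$ be the supremum of $\mathcal R^i$ over admissible histories ending at $y$. Then $0\le b_i\le\overline{\mathcal D}^i(\alpha)$.

*Step 1: worst-case wealth is concave in prices.* Fix an admissible history ending at $y$, with wealth $w$ and regrets $R$. For $S\in\mathcal C$, let $V(S)$ be the infimum of final wealth over admissible continuations, possibly empty, that end at prices proportional to $S$. Wealth is expressed in the units in which those prices equal $S$. Then $V$ is finite, nonnegative and positively homogeneous, and $V(e^y)\le w$.

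Suppose that $S=\mu S'+(1-\mu)S''$, where $S',S''\in\mathcal C$ are each one move away from $S$. Any continuation ending at $S$ can be extended by either move, and next-period wealth is linear in next-period prices. Therefore $\mu V(S')+(1-\mu)V(S'')\le V(S)$. So $V$ is concave on all sufficiently short pieces of any segment of $\mathcal C$, and hence on $\mathcal C$. With homogeneity, this gives

$$\sum_k\mu_kV(S_k)\le w\qquad\text{whenever }e^y=\sum_k\mu_kS_k,\ \ \mu_k\ge0,\ \ S_k\in\mathcal C. \tag{9}$$

A continuation ending at $y'$ with wealth $w'$ has regret against asset $j$ at least $R^j+y'^j-y^j-\log(w'/w)$, and at most $b_j(y')$. Hence, for every $j$,

$$V(e^{y'})\ge w\exp\big(R^j+y'^j-y^j-b_j(y')\big). \tag{10}$$

*Step 2: test prices.* Let $\mathbf e_k$ be the $k$th unit vector. For $\tau\in\mathbb R^n$ define

$$\pi_k(\tau)=\frac{p_ke^{\tau_k/s}}{\sum_jp_je^{\tau_j/s}},\qquad u_k=\frac{\pi_k}s,\qquad \beta_k=\log\Big(1+\frac1{u_k}\Big),\qquad X_k(\tau)=-\tau+\beta_k\mathbf e_k.$$

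Adding a constant to $\tau$ leaves $\pi$ and the relative prices $X_k$ unchanged. Call *ray $i$* the set of points $\tau=-s\zeta\mathbf e_i$ with $\zeta\in[0,z_i]$, up to constants. On this ray,

$$1-\pi_i=P_i(\zeta)\equiv\frac{(1-p_i)e^\zeta}{p_i+(1-p_i)e^\zeta},\qquad \pi_k=\frac{p_k}{1-p_i}P_i(\zeta)\quad(k\ne i).$$

The definition of $z_i$ says that $z_iP_i(z_i)=1$. So along ray $i$, $\pi_i$ decreases from $p_i$ to $1-1/z_i$, and $\beta_i$ increases to $D_i$. In particular $p_k\ge1-1/z_k$ for every $k$. For $k\ne i$ we have $\pi_k\ge p_k$ on ray $i$, so $\beta_k\le D_k$ there too.

It follows that $X_i=(s\zeta+\beta_i)\mathbf e_i$ and $X_k=s\zeta\mathbf e_i+\beta_k\mathbf e_k$ have nonnegative coordinates, the $j$th being at most $h_j$. All these points lie in $B$. Thus

$$\delta_k(\tau)\equiv b_k(X_k(\tau))-\beta_k(\tau)$$

is well defined and bounded on the rays.

*Step 3: a difference inequality.* Let $\tau$ and $\tau'=\tau+\Delta$ lie on the rays, with $0\le\Delta_k\le s\eta$ for all $k$, and with $\Delta_j=0$ for some asset $j$. I claim that

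$$\delta_j(\tau')-\delta_j(\tau)\ \ge\ -\sum_{k\ne j}u_k(\tau)\Delta_k\,\delta_k(\tau)-O(\eta^2), \tag{11}$$

uniformly in $\tau$ as $\eta\to0$.

Write $u_k=u_k(\tau)$, $u'=u_j(\tau')$, $\gamma_k=1-e^{-\Delta_k}$ and $\Gamma=\sum_ku_k\gamma_k$. Then

$$\frac{u_j}{u'}=\sum_k\pi_ke^{\Delta_k/s}\ \ge\ 1+\sum_ku_k\Delta_k\ \ge\ 1+\Gamma,$$

and the two ends differ by $O(\eta^2)$. Define

$$\theta=\frac{1-(1+\Gamma)u'/u_j}{1+(1+\Gamma)u'+\sum_{k\ne j}u_k},\qquad \mu=\frac{u'}{u_j}+\theta u',\qquad \mu_k=u_k(\theta+\mu\gamma_k)\quad(k\ne j).$$

These numbers are nonnegative, and $\mu+\sum_{k\ne j}\mu_k=1-\theta$. Moreover $\theta=O(\eta^2)$, $\mu=1+O(\eta)$ and $\mu_k=u_k\Delta_k+O(\eta^2)$. They satisfy

$$e^{X_j(\tau)}=\mu\,e^{X_j(\tau')}+\sum_{k\ne j}\mu_k\,e^{X_k(\tau)}.$$

To check this, multiply each coordinate $k$ by $e^{\tau_k}$. For $k\ne j$, the right side becomes $1-\theta-\mu\gamma_k+\mu_k/u_k=1$. For $k=j$, it becomes $1-\theta+\mu/u'=1+1/u_j$.

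Apply (9) to this decomposition, at a history ending at $X_j(\tau)$. Bound the first term by (10) for asset $j$. Bound the term at $X_k(\tau)$ by (10) for asset $k$, using $R^k\ge0$. Taking the supremum of $R^j$ over such histories gives

$$1\ \ge\ \mu\,e^{\delta_j(\tau)-\delta_j(\tau')}+\sum_{k\ne j}\mu_k\,e^{-\delta_k(\tau)}.$$

Since $e^v\ge1+v$, we obtain $\mu\,(\delta_j(\tau')-\delta_j(\tau))\ge-\theta-\sum_{k\ne j}\mu_k\delta_k(\tau)$. As the $\delta_k$ are bounded, (11) follows.

*Step 4: aggregation along a ray.* Fix ray $i$, write $P=P_i$, and set

$$f(\zeta)=\delta_i,\qquad g(\zeta)=\sum_{k\ne i}\frac{p_k}{1-p_i}\,\delta_k.$$

A subscript $+$ denotes evaluation at $\zeta+\eta$. Apply (11) from $\zeta$ to $\zeta+\eta$, with $j=i$ and $\Delta=s\eta(\mathbf 1-\mathbf e_i)$. Then apply it from $\zeta+\eta$ to $\zeta$, with $\Delta=s\eta\mathbf e_i$, and average over $j\ne i$. This yields

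$$f_+-f\ge-\eta Pg-O(\eta^2),\qquad g-g_+\ge-\eta(1-P)f_+-O(\eta^2).$$

Introduce the multipliers

$$A(\zeta)=1+(1-P)\zeta,\qquad C(\zeta)=1-P\zeta.$$

Both are nonnegative on $[0,z_i]$. Since $P'=P(1-P)$, they satisfy $A'=(1-P)C$ and $C'=-PA$. Therefore

$$A_+f_+-Af=A(f_+-f)+(A_+-A)f_+\ \ge\ -\eta PAg+\eta(1-P)Cf_+-O(\eta^2),$$

$$Cg-C_+g_+=C_+(g-g_+)+(C-C_+)g\ \ge\ -\eta(1-P)Cf_++\eta PAg-O(\eta^2).$$

Adding these, each increment of $Af-Cg$ is at least $-O(\eta^2)$. Sum over an equally spaced partition of $[0,z_i]$ and let $\eta\to0$. We have $A(0)=C(0)=1$, $A(z_i)=z_i$ and $C(z_i)=0$, so $z_if(z_i)\ge f(0)-g(0)$. Since $f(z_i)\le\overline{\mathcal D}^i(\alpha)-D_i$,

$$z_i\big(\overline{\mathcal D}^i(\alpha)-D_i\big)\ \ge\ \frac{\delta_i(0)-\sum_kp_k\delta_k(0)}{1-p_i}.$$

Multiply by $p_i(1-p_i)$ and sum over $i$. The right side vanishes, which proves (5). $\square$

**Proof of Corollary 1:** Take $p$ uniform. Then $z_i=1+\omega_n$ and the weights $\lambda_i$ are equal. By (4), $h_i=D_i+\omega_n(e^{D_i}-1)$. Choose $s$ so that $h_i=h$, and apply Propositions 1 and 2. The asymptotic formula follows from (1). $\square$

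**Proof of Corollary 2:** The objective in (6) tends to infinity at both ends of the curve $\sum_i(\nu_i+\log\nu_i)=-2$, so the minimum is attained. At a minimizer, the first-order condition gives $e^{D_i}-1=s(1+1/\nu_i)$ for $i=0,1$ and some $s>0$.

Choose $p$ with $p_1/p_0=\nu_1e^{1+\nu_1}$. The constraint then gives $p_0/p_1=\nu_0e^{1+\nu_0}$. Hence $z_i=1+\nu_i$ and $D_i=D_i(p,s)$, and the right side of (6) equals $h_0(p,s)+h_1(p,s)$.

Translating $x$ does not affect regrets. If (6) holds, a translate of the interval lies inside $[-h_0(p,s),h_1(p,s)]$, and Proposition 1 applies. If (6) fails, a translate equals $[-h_0(p,s'),h_1(p,s')]$ for some $s'>s$. Since $D_i(p,s')>D_i$ for both $i$, Proposition 2 rules out the pair $(D_0,D_1)$. $\square$

**Proof of Corollary 3:** The set of strategies is a product of simplices, hence compact. Each choice of $n$ admissible histories, one per asset, defines an open set of strategies: those for which $\sum_i\lambda_i\mathcal R^i>\sum_i\lambda_iD_i-\eta$, with $\mathcal R^i$ evaluated at the end of the $i$th history. By Proposition 2 these sets form a cover. A finite subcover involves finitely many histories, and so finitely many moves and dates. $\square$

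### B.2 Proofs for Section 4

**Proof of Proposition 3:** Measure wealth in units of asset 0. By the definition of $z_0$ and $z_1$,

$$z_1P(z_1)=1,\qquad z_0\big(1-P(-z_0)\big)=1. \tag{12}$$

Hence $U(z_1,\sigma)=h_1(p,\sigma)$ and $L(-z_0,\sigma)=-h_0(p,\sigma)$. Both $L$ and $U$ are continuous and nondecreasing in $\zeta$, so the update is well defined and ends with $x_t\in[L,U]$. Whenever $\sigma$ is raised, the update ends at a price equal to $h_1(p,\sigma)$ or $-h_0(p,\sigma)$. Under the hypothesis, therefore, $\sigma_t\le s$.

For $x\in[L,U]$, define

$$\rho^0=\log\frac{1+\sigma}{P+(1-P)e^{x-\sigma\zeta}},\qquad \rho^1=\rho^0+x-\sigma\zeta.$$

As $x$ goes from $L$ to $U$, $\rho^0$ decreases from $\log(1+\sigma/P)$ to $0$, and $\rho^1$ increases from $0$ to $\log(1+\sigma/(1-P))$. By (12), $0\le\rho^i\le D_i(p,\sigma)$. It suffices to show that $\mathcal R^i_t\le\rho^i_t$ at all dates.

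Consider an upward move from $x_t$ to $x_{t+1}$. Traverse it continuously, updating the state along the way, and let $a$ be the running weight given by (7). I claim that

$$d\rho^0\ge-a\,dx,\qquad d\rho^1\ge(1-a)\,dx. \tag{13}$$

While the state is fixed, differentiation gives equality in both.

While the state is changing, $x=U$ and $\rho^0=0$, so the first inequality follows from $dx\ge0$. For the second, note that $a/(1-a)=(1-P+\sigma)/P$ and $\rho^1=\log(1+\sigma/(1-P))$. Hence

$$(1-P+\sigma)\,d\rho^1=d\sigma+\sigma P\,d\zeta=P\,d(\sigma\zeta).$$

The last equality holds because $\sigma$ changes only at $\zeta=z_1$, where $P\zeta=1$. Thus $a\,d\rho^1=(1-a)\,d(\sigma\zeta)$. Together with $dx=d\rho^1+d(\sigma\zeta)$, this gives $d\rho^1=(1-a)\,dx$, and proves (13).

The investor does not trade during the move. Her actual weight $\bar a$ is given by (7), at the running price, with the state frozen at date $t$. Since $(1+\sigma)\zeta$ does not decrease during an upward move, $\bar a\ge a$. Therefore

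$$\log\frac{w_{t+1}}{w_t}=\int\bar a\,dx\ \ge\ \int a\,dx.$$

Integrating (13), we find for $i=0,1$ that

$$\rho^i_{t+1}\ge\rho^i_t+i\,(x_{t+1}-x_t)-\log\frac{w_{t+1}}{w_t}.$$

Downward moves follow by exchanging the labels of the assets. Since $\rho^i\ge0$, recursion (2) gives $\mathcal R^i_t\le\rho^i_t$ by induction. $\square$

**Proof of Proposition 4:** Let $\tilde x_0=x_0$, and let $\tilde x_t$ be the point of $[x_t-\kappa,x_t+\kappa]$ nearest to $\tilde x_{t-1}$. Then $\tilde x_t$ lies between $\tilde x_{t-1}$ and $x_t$, so it stays in any interval containing $x_0,\dots,x_t$.

Run $\alpha_p$ without costs on the prices $\tilde x$, and call its wealth $\tilde w_t$. By (7), the ratio of its holdings of asset 1 to asset 0, in units, is proportional to $e^{-(1+\sigma)\zeta}$. So it sells asset 1 only when $\tilde x$ has just risen, in which case $\tilde x_t=x_t-\kappa$. It buys only when $\tilde x$ has just fallen, in which case $\tilde x_t=x_t+\kappa$.

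Let $\hat w_t$ be the value of these holdings at true prices, before trading at date $t$. The ratio $\hat w_t/\tilde w_t$ lies between $1$ and $e^{x_t-\tilde x_t}$. Consequently

$$|\log\hat w_t-\log\tilde w_t|\le\kappa,\qquad |(\log\hat w_t-x_t)-(\log\tilde w_t-\tilde x_t)|\le\kappa.$$

The regrets of $\hat w$ at true prices therefore exceed those of $\tilde w$ at prices $\tilde x$ by at most $2\kappa$.

Let the investor use the weights that these holdings have at true prices. A sale that takes the weight from $a$ to $a'<a$, executed at $1-c$ times the true price, multiplies the value of the holdings by

$$\frac{1-ca}{1-ca'}\le1-c(a-a').$$

Purchases are symmetric. So in every period the investor's net return is at least that of $\hat w$. By (2), her regrets are no larger. $\square$

**Proof of Proposition 5:** Let $s_t=H_t+\bar\epsilon$ and $\tau_t=\mathcal R_t-x_t$. Let $\pi_i(\tau,s)$ be proportional to $e^{\tau_i/s}$ and sum to one. The condition $\Psi_s(x_t,\mathcal R_t)\le0$ is equivalent to

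$$\sum_i\frac{\pi_i(\tau_t,s)}s\big(e^{\mathcal R^i_t}-1\big)\le1. \tag{14}$$

Since $\tau^i_t=\max_{k\le t}(\log w_k-x^i_k)-\log w_t$, we have $\mathrm{sp}(\tau_t)\le H_t$. For $s\ge\mathrm{sp}(\tau)$,

$$\frac{\partial}{\partial s}\log\frac{\pi_i}s=\frac{\sum_k\pi_k\tau_k-\tau_i}{s^2}-\frac1s\le0.$$

Condition (14) holds at date 0. Suppose that it holds at date $t$ with scale $s_t$. By Lemma B.1, it holds at date $t+1$ with scale $s_t$. Since $\mathrm{sp}(\tau_{t+1})\le H_{t+1}\le s_t\le s_{t+1}$, the monotonicity above shows that it also holds with scale $s_{t+1}$.

Every term of (14) is nonnegative, and $\pi_i(\tau_t,s_t)\ge1/(1+e(n-1))$. This gives the bound. The comparison with $d_n$ follows from Corollary 1 and the identity $\omega_n(1+e(n-1))=\omega_n+e^{-\omega_n}$. The right side is largest at $n=2$, where it is less than $1.0355$. $\square$

### B.3 Proofs for Appendix A

**Proof of Proposition A.1:** (i) Let $g$ be the common trend, and measure wealth in units of asset 0. Take any block of consecutive moves in an admissible history, with total $-\phi$. It suffices to show that $\overline{\mathcal D}^0\ge\phi$.

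The detrended price $x_t-gt$ can move by small amounts in either direction. So the block can be embedded in a finite admissible loop of detrended prices that starts and ends at $0$. Choose $q\in(0,1)$ with $qe^\epsilon+(1-q)e^{-g}\le1$. At each date, independently, let nature take the next step of the loop with probability $q$, cycling through it forever. Otherwise nature moves by $g$, which leaves the detrended price unchanged.

Let $Z_t=w_te^{-x_t}$. Then $Z_{t+1}/Z_t=a^1_t+a^0_te^{-(x_{t+1}-x_t)}$ has conditional mean at most one, so $Z$ is a positive supermartingale. It is bounded below by $Z_0e^{-\overline{\mathcal D}^1}$, so $\log Z_t$ converges almost surely to a finite limit.

Each pass through the loop executes the block without interruption with a fixed positive probability, independently across passes. This therefore happens infinitely often. Along these occurrences the change in $\log Z$ tends to $0$, so the change in $\log w$ tends to $-\phi$. Hence $\overline{\mathcal D}^0\ge\phi$.

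(ii) Fix $h>0$. By Corollaries 1 and 3, there is a horizon $N$ within which nature can force a drawdown of at least $d_2(h)-1$ against any strategy, using moves in $M$. Pick $g\in(\underline g,\overline g)$, and let nature first move by $g$ for $T$ periods. For $T$ large, the price is then so far from both bounds that any $N$ further moves are admissible. Hence $\max_i\overline{\mathcal D}^i\ge d_2(h)-1$. Let $h\to\infty$. $\square$
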